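# Perfect Prediction Equilibrium with Infinite Trees and Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourny, Reiche and Dupuy proved that a finite game with perfect information, strict preferences and no chance moves has exactly one Perfect Prediction Equilibrium (PPE), and that it is Pareto-optimal. This paper extends the PPE to games with ties, an infinite horizon and arbitrary sets of moves, with bounded payoffs and still without chance moves.

We prove an existence theorem that covers compact games with upper semicontinuous payoffs and, for finitely many players, games with finitely many payoff vectors and mean-payoff games on finite graphs. Every PPE is weakly Pareto-optimal. On every tree with finitely many players, existence, uniqueness and full Pareto optimality hold together on an open dense set of bounded payoffs in the supremum norm, with no continuity or measurability assumption.

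Finally, among finite game forms in which no play meets an information set twice, we characterize those on which Fourny's extension of the PPE to imperfect information exists for all strict preferences.

## 1 Introduction

The Subgame Perfect Equilibrium (SPE) of a finite game is computed from the leaves up. An infinite game may have no leaves to start from, and it may have no SPE even when its payoffs are very simple.

The Perfect Prediction Equilibrium of Fourny, Reiche and Dupuy (2014) is computed from the root down. The players commonly know the outcome in advance, and they rule out every outcome whose prediction would make someone leave the path to it. In a finite tree with strict preferences, one outcome is left, and it is Pareto-optimal. This confirmed conjectures of Dupuy (2000).

Fourny (2017, 2019) extended the reasoning to finite games in normal form and with imperfect information, under the name Perfectly Transparent Equilibrium (PTE). Without ties, there is at most one PTE and it is Pareto-optimal, but it may fail to exist.

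### 1.1 Two obstacles

A reasoning that starts at the root looks well suited to infinite games, but the finite proof breaks down in two places. A player may have no best outcome among those that remain. Also, every step may leave some outcomes standing while no outcome survives all the steps.

Ties put these obstacles in conflict. Discarding tied outcomes can cause the first failure, and keeping them can cause the second. Our existence proof decides which ties to discard by looking ahead in the game.

### 1.2 The assumptions

Except in Section 4, the games considered are:

- **in extensive form, with perfect information and no chance moves.** A node may have any number of offspring, and a play is a finite or infinite sequence of moves.
- **with bounded real payoffs.** Ties are allowed. The set of players is arbitrary unless a statement says that it is finite.
- **played under Perfect Prediction.** The outcome and the reasoning leading to it are common knowledge.

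We use the axiom of choice freely.

### 1.3 Outline of the paper

Section 2 extends preemption to infinite trees and applies it to three examples. Section 3 gives the general definition and the main results. These are an existence theorem under two closedness conditions (Theorem 1), two generic uniqueness theorems for finitely many players (Theorems 2 and 3, the latter on countable trees), and the optimality properties (Theorem 4). Section 4 determines how far perfect information can be relaxed in finite games (Theorem 5). Section 5 discusses related work. The proofs are in the annex.

## 2 Perfect Prediction in infinite games

### 2.1 Three running examples

Payoff pairs list Peter's payoff first and Mary's second. In the first two games, they take turns choosing whether to exit or to pass, and Peter begins.

**Stand-off game** (Solan and Vieille 2003). Any exit by Peter gives $(-1,2)$, any exit by Mary gives $(-2,1)$, and passing forever gives $(0,0)$.

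This game has no SPE in pure strategies. If Mary's strategy exits at some node, then Peter exits just before it, so Mary prefers to pass at all her earlier nodes. Hence she exits at one node at most. Once she has no exit ahead, Peter always passes, and then she would gain by exiting. The argument remains valid if each payoff of each outcome is changed by less than $1/2$.

**Waiting game.** Any exit by Peter gives $(1,2)$, any exit by Mary gives $(2,1)$, and passing forever gives $(0,0)$.

**Entry game.** Peter either stays out, which gives $(0,5)$, or enters. If he enters, Mary picks $x\in[0,1]$ and the payoffs are $(x,3-x)$.

### 2.2 Preemption

An *outcome* is a maximal path $z=(z_0,z_1,\dots)$ from the root, finite or infinite. We write $Z$ for the set of outcomes and $N$ for the set of players. For a node $h$, $F(h)$ is its set of offspring, $D(h)$ is the set of outcomes passing through it, and $p_h$ is the player who moves there. Outcomes in $D(h)$ are said to lie *under* $h$.

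Suppose first that each player $p$ has a strict linear order $\succ_p$ on $Z$.

**Definition 1 (Preemption).** Let $I\subseteq D(h)$ be the set of outcomes not yet discarded when $h$ is reached. An outcome $y\in I$ is *preempted* at $h$ if $w\succ_{p_h}y$ for some $w\in I$ lying under a different offspring of $h$.

Two outcomes under different offspring cannot both escape preemption. This gives a forward induction. Let $c_0$ be the root and $I_0=Z$. Given $c_k$ and $I_k$, let $I_{k+1}$ consist of the outcomes of $I_k$ not preempted at $c_k$, and let $c_{k+1}$ be the offspring under which they lie. The induction stops if it reaches a leaf or if no outcome is left. An outcome *survives* if it is never discarded.

On a finite tree, this is the quick algorithm of Fourny, Reiche and Dupuy (2014), which they prove to compute the PPE. The mover selects the subtree containing her best remaining outcome, and keeps only what is better than everything remaining in the other subtrees.

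Their original construction goes through the worst outcome of each subtree, which need not exist in an infinite game. Definition 1 is its limit: an outcome is preempted exactly when the finite construction, applied at $h$, discards it from all sufficiently large finite subsets of $I$.

### 2.3 The reasoning in the three examples

In the stand-off game, Peter's first exit preempts all of Mary's exits. Passing forever is never preempted, because it is Peter's favorite outcome and Mary has no alternative left. It is the survivor, however ties are broken.

In the waiting game, suppose that both players break ties in favor of later exits. Passing forever is preempted at the root, and each exit is preempted when its node is reached, so nothing survives. If both favor earlier exits instead, all of Peter's exits are discarded at the root, and Mary's first exit survives.

In the entry game, staying out is preempted by $x=1$. If Peter ranks staying out above $x=0$, then $x=0$ is preempted too. Mary has no best choice in $(0,1]$, so nothing survives. With the opposite ranking, $x=0$ survives.

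Thus the waiting game needs some tied outcomes to be discarded, and the entry game needs one to be kept.

## 3 Construction of the equilibrium

### 3.1 A general definition

Payoffs are given by $u=(u_p)_{p\in N}$, with $|u_p(z)|<B$ for some constant $B$. Vectors are compared coordinatewise. A *tie-breaking* is a family of strict linear orders on $Z$ such that $u_p(y)>u_p(w)$ implies $y\succ_p w$. Preferences are *strict* if every $u_p$ is injective.

**Definition 2 (Perfect Prediction Equilibrium).** A PPE is an outcome that survives under some tie-breaking.

For finite games with strict preferences, this is the original PPE. The following notion lets us choose the tie-breaking gradually.

**Definition 3 (Admissible move).** Let $I\subseteq D(h)$, $c\in F(h)$ and $\emptyset\ne I'\subseteq I\cap D(c)$. Write $p=p_h$, and call the elements of $I\setminus D(c)$ the *alternatives*. The move from $(h,I)$ to $(c,I')$ is *admissible* if:

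- **(M1)** $u_p(y)\ge u_p(w)$ for every $y\in I'$ and every alternative $w$;
- **(M2)** for every $y\in(I\cap D(c))\setminus I'$, some alternative $w$ satisfies $u_p(w)\ge u_p(y)$.

**Lemma 1.** *An outcome $z$ is a PPE if and only if there are sets $I_0=Z,I_1,\dots$, all containing $z$, such that every move $(z_k,I_k)\to(z_{k+1},I_{k+1})$ along $z$ is admissible.*

### 3.2 Existence

Give $Q=[-B,B]^N$ the product topology. For each node $h$, let
$$V(h)=\{v\in Q: v\le u(y)\text{ for some }y\in D(h)\}.$$
These are the payoff requirements that can be met together in the subgame at $h$.

**Definition 4 (Escalating outcome).** For an infinite outcome $z$, let $W_k=D(z_k)\setminus D(z_{k+1})$ be the set of outcomes that leave $z$ at $z_k$. We call $z$ *escalating* if there are an infinite set of indices $K$ and outcomes $w_k\in W_k$, for $k\in K$, with the following property. Whenever $j<k$ are in $K$ and the same player moves at $z_j$ and $z_k$, no $w\in W_j$ satisfies $u(w)\ge u(w_k)$.

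Along such an outcome, the players keep meeting opportunities that their earlier opportunities in $K$ do not dominate.

**Theorem 1 (Existence).** *A game with perfect information, bounded payoffs and no chance moves has a PPE if the following two conditions hold:*

- **(A)** *$V(h)$ is closed for every node $h$;*
- **(B)** *for every escalating outcome $z$, every $v\in\bigcap_kV(z_k)$ satisfies $v\le u(z)$.*

Condition (B) is a form of upper semicontinuity, required only at escalating outcomes.

**Corollary 1.** *Conditions (A) and (B) hold, and a PPE therefore exists, in each of the following cases.*

1. *$Z$ has a compact topology in which every $D(h)$ is closed and every $u_p$ is upper semicontinuous.*
2. *$N$ is finite and no $u_p$ takes an infinite strictly increasing sequence of values. This includes all games with finitely many players and payoff vectors.*
3. *$N$ is finite and the game is a mean-payoff game on a finite graph.*

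In case 3, each vertex of a finite directed graph has an owner and at least one outgoing edge, and each edge carries a reward for every player. Outcomes are the infinite walks from an initial vertex. A player's payoff is the lower limit of her average reward. Case 1 includes discounted games with bounded rewards and finitely many moves at each node.

**Example 1 (Neither condition can be dropped).** A player who picks an integer $n\ge1$ and receives $1-1/n$ has no PPE, although (B) holds vacuously. The same one-move game can be built from any strictly increasing sequence, so the restriction on payoff values in case 2 is sharp.

For (B), consider an exit game in which Peter's exits give $(0,0)$, Mary's $j$-th exit gives $(1/j,-1/j)$, and passing forever gives $(-2,-2)$. Each subgame has a compact set of payoffs, so (A) holds. Passing forever is preempted at the root. None of Mary's exits is preempted before its own node. Hence every exit is preempted, at the latest at its own node, by Mary's next exit. There is no PPE.

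### 3.3 Uniqueness

**Proposition 1.** *On any tree, a game with strict preferences has at most one PPE.*

With ties, even the equilibrium payoffs may not be unique. We found a PPE with payoffs $(2,1)$ in the waiting game. If Peter ranks his second exit above his other exits and Mary favors earlier exits, then Peter's second exit survives, with payoffs $(1,2)$.

On a finite tree, strict preferences form an open dense set of payoffs. The next theorem shows that the full conclusion of the finite theorem holds on an open dense set for every tree. Let $\|u\|=\sup_{p,z}|u_p(z)|$.

An outcome is *Pareto-optimal* if no outcome is at least as good for all players and better for one. It is *weakly Pareto-optimal* if no outcome is better for all players.

**Theorem 2 (Generic existence, uniqueness and optimality).** *Fix any tree with finitely many players. For every bounded $u$ and every $\varepsilon>0$, there are payoffs $u'$ with $\|u'-u\|\le\varepsilon$ and an outcome $z$ with the following property. For all $u''$ with $\|u''-u'\|<\varepsilon/6$, the outcome $z$ is the only PPE of $u''$ and is Pareto-optimal for $u''$.*

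*In particular, the payoffs with a unique and Pareto-optimal PPE contain an open dense subset of the space of bounded payoffs.*

The stand-off game shows that no such theorem holds for the pure SPE.

The perturbation in Theorem 2 may destroy continuity. A second uniqueness result uses small random rewards on the moves, which preserve it.

**Theorem 3 (Almost sure uniqueness).** *Let $N$ be finite, the set of nodes countable and $u$ bounded. To the nodes $c$ other than the root, attach independent random vectors $\xi_c\in\mathbb R^N$, each with a density. Suppose that $\|\xi_c\|_\infty\le\eta_k$ at depth $k$, where $\sum_k\eta_k<\infty$, and set*
$$\tilde u(y)=u(y)+\sum_{k\ge1}\xi_{y_k}.$$
*Almost surely, $\tilde u$ has at most one PPE. If every node has finitely many offspring and every $u_p$ is upper semicontinuous in the product topology, then almost surely $\tilde u$ has exactly one PPE.*

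### 3.4 Pareto optimality

**Theorem 4.** *Every PPE is weakly Pareto-optimal. With strict preferences, every PPE is Pareto-optimal. With finitely many players and payoff vectors, at least one PPE is Pareto-optimal.*

The word "weakly" cannot be removed. The only PPE of the entry game gives $(0,3)$, while staying out gives $(0,5)$.

For finite games with strict preferences, Corollary 1, Proposition 1 and Theorem 4 give back both theorems of Fourny, Reiche and Dupuy (2014).

## 4 Imperfect information

In this section, trees are finite, preferences are strict, and every decision node has at least two moves. Decision nodes are grouped into information sets. As in Fourny (2019), the game is in *canonical form*, meaning that no outcome meets an information set twice. A *game form* is a game without its preferences.

We recall Fourny's construction. Given a set $S$ of remaining outcomes, an information set is *reached* if all of $S$ passes through it. Each action taken there by some outcome of $S$ has a *guarantee*: the worst outcome of $S$, for the owner of the information set, among those taking that action.

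Start from $S_0=Z$. To obtain $S_{k+1}$, delete from $S_k$, simultaneously, all outcomes that are worse for some player than one of her guarantees at a reached information set. A PTE is an outcome that is never deleted.

**Definition 5 (Uncrossed form).** An information set *separates* two outcomes if both pass through it and take different actions there. A game form is *uncrossed* if no pair of outcomes is separated by information sets of two different players.

**Theorem 5.** *A finite game form in canonical form, without chance moves, has a PTE for all strict preferences if and only if it is uncrossed. In that case, the PTE is the PPE of the tree obtained by ignoring the information sets.*

*If the form has perfect recall, it is uncrossed if and only if it has perfect information.*

Under perfect recall, therefore, a single nontrivial information set makes existence fail for some preferences, wherever it lies in the tree.

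**Example 2.** Peter moves twice and forgets his first move before making the second. Mary then observes both moves and makes hers. This form has imperfect information and is uncrossed, so it has a PTE for all strict preferences.

## 5 Related Work

### 5.1 Perfect Prediction

Preemption is due to Dupuy (2000). Its general construction, and the algorithm behind Definition 1, are due to Fourny, Reiche and Dupuy (2014). Proposition 1 and the first two claims of Theorem 4 adapt their arguments directly. They remark that strictness can sometimes be relaxed, and Fourny (2017) suggests removing ties by adding noise. On a finite tree, every tie-breaking yields an equilibrium. Section 2.3 shows that this fails on infinite trees.

Fourny (2017) gives normal-form games without a PTE. The necessity proof of Theorem 5 embeds a conflict of this kind in an arbitrary form that is not uncrossed. The sufficiency proof views the PPE as a sequence of vetoes, in the spirit of Mueller (1978).

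### 5.2 Infinite games in the Nash paradigm

Fudenberg and Levine (1983) and Harris (1985) prove the existence of an SPE under continuity and compactness assumptions. For semicontinuous payoffs, Flesch et al. (2010) and Purves and Sudderth (2011) obtain subgame perfect $\varepsilon$-equilibria. With bounded Borel payoffs, even these can fail to exist (Flesch et al. 2014).

Le Roux (2013) proves the existence of Nash equilibria for preferences without infinite ascending chains, under a determinacy assumption. Case 2 of Corollary 1 is a counterpart for the PPE and needs no determinacy. His construction revises a strategy only when it must, and Lemma 2 below uses the same device. Rounding payoffs, the first step in the proof of Theorem 2, is familiar from the work of Mertens and Neyman (see Mertens 1987).

## 6 Conclusion

The existence of the PPE requires neither a last move nor strict preferences. With finitely many players, its uniqueness and Pareto optimality are generic on every tree. Table 1 summarizes the results for perfect information. Chance moves are not treated here.

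**Table 1.** The PPE with perfect information, bounded payoffs and finitely many players.

| Class of games | Existence | Uniqueness | Pareto optimality |
|---|---|---|---|
| Finite and strict (Fourny, Reiche and Dupuy) | Yes | Yes | Full |
| Any tree, open dense set of payoffs | Yes | Yes | Full |
| Any tree, finitely many payoff vectors | Yes | Not always | Full for some PPE |
| Compact, upper semicontinuous | Yes | If strict | Weak; full if strict |
| Finitely branching, upper semicontinuous, random rewards | Yes | Almost surely | Weak |
| Mean payoff on a finite graph | Yes | Not always | Weak |

## 7 Annex - Proofs of existence

### 7.1 Admissible moves

**Proof (Lemma 1).** If $z$ survives under a tie-breaking, the sets of the forward induction satisfy (M1) and (M2) by Definition 1.

Conversely, suppose that the sets $I_k$ are given. Each $y\ne z$ eventually leaves the path $z$, so it belongs to $I_k\setminus I_{k+1}$ for exactly one $k$. Give $y$ rank $2k+1$ if it is an alternative at that move, and rank $2k$ otherwise. Give $z$ rank $\infty$. Let every player break ties in favor of the higher rank, and then by a fixed linear order on $Z$.

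Suppose that the forward induction has reached $(z_k,I_k)$, with mover $p$. By (M1) and the ranks, $y\succ_p w$ for all $y\in I_{k+1}$ and all alternatives $w$. Hence no element of $I_{k+1}$ is preempted, and every alternative is preempted by $z$. Any other $y\in I_k$ has rank $2k$. By (M2), some alternative $w$, of rank $2k+1$, has $u_p(w)\ge u_p(y)$, so $y$ is preempted.

The induction thus reaches $(z_{k+1},I_{k+1})$, and $z$ survives. □

### 7.2 Reasoning with fixed thresholds

For a node $h$ and a vector of thresholds $t\in Q$, let
$$S(h,t)=\{y\in D(h):u(y)\ge t\}.$$
Call $(h,t)$ a *position* if $S(h,t)\neq\emptyset$ and $t_p=-B$ for all but finitely many $p$. A position is *contested* if, with $p=p_h$, the outcomes $y\in S(h,t)$ such that $u_p(y)>t_p$ lie under at least two different offspring of $h$.

**Lemma 2.** *For every position $(h,t)$, at least one of the following holds.*

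- **(a)** *Some $z\in S(h,t)$ can be followed in its entirety from $(h,S(h,t))$ by admissible moves whose sets all contain $z$.*
- **(b)** *Finitely many admissible moves, possibly none, lead from $(h,S(h,t))$ to $(g,S(g,t))$, where $(g,t)$ is a contested position.*

**Proof.** We maintain a node $g$, a set $I\subseteq S(g,t)$ and a target $x\in I$. Initially $g=h$, $I=S(h,t)$ and $x$ is arbitrary. We stop if $g$ is a leaf or $(g,t)$ is contested.

Otherwise, let $p=p_g$ and $I^+=\{y\in I:u_p(y)>t_p\}$. Since $(g,t)$ is not contested, $I^+$ is empty or lies under a single offspring. Apply one of two rules.

1. If $I^+$ is empty, or if all of $I$ lies under one offspring, move to the offspring $c$ on $x$. Replace $I$ by $I\cap D(c)$ and keep the target.
2. Otherwise, move to the offspring under which $I^+$ lies. Replace $I$ by $I^+$ and pick a new target in it.

Under either rule,
$$u_p(w)=t_p\quad\text{for every alternative }w.\tag{1}$$
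This gives (M1). Condition (M2) is vacuous under rule 1. Under rule 2 an alternative exists, and every discarded outcome gives $p$ exactly $t_p$, so (M2) holds.

Rule 2 applies at most once per player. Indeed, after $p$ has used it, $I=I^+$ at all her later nodes, so rule 1 applies there unless we stop. Moreover, rule 2 requires $t_p$ to be an actual payoff, so $t_p>-B$. This holds for only finitely many players. The target therefore changes finitely often. If we never stop at a contested position, the path follows the last target, and (a) holds.

Suppose now that we stop at a contested position $(g,t)$, after producing sets $I_0,\dots,I_n$. The last set may be smaller than $S(g,t)$. We restore the missing outcomes by setting
$$I'_j=I_j\cup S(g,t),\qquad 0\le j\le n.$$
Then $I'_0=S(h,t)$ and $I'_n=S(g,t)$. The restored outcomes lie under every node of the path, so the alternatives at each move are unchanged. All outcomes in the new sets satisfy $u\ge t$, so (1) still gives (M1). Each move discards only outcomes that it discarded before, so (M2) still holds. This proves (b). □

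### 7.3 The existence theorem

**Proof (Theorem 1).** We first define a move that raises a threshold. Let $(g,t)$ be contested, with mover $p$. By (A), the set $\{v\in V(g):v\ge t\}$ is nonempty and compact. Maximizing $v_p$ on it shows that $u_p$ attains its maximum on $S(g,t)$, at some outcome $y^*$. Let $c$ be the offspring of $g$ on $y^*$. Define $t'$ by $t'_q=t_q$ for $q\ne p$ and
$$t'_p=\sup\{u_p(w):w\in S(g,t)\setminus D(c)\}.\tag{2}$$
Since the position is contested, $t'_p>t_p$. Also $y^*\in S(c,t')$, so $(c,t')$ is a position.

The move from $(g,S(g,t))$ to $(c,S(c,t'))$ is admissible. Condition (M1) follows from (2). A discarded outcome under $c$ gives $p$ less than the supremum in (2), which gives (M2).

Start at the root with all thresholds equal to $-B$, and apply Lemma 2. In case (b), make the move just defined and apply Lemma 2 again. If case (a) ever occurs, Lemma 1 yields a PPE.

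Otherwise, we obtain an infinite outcome $z$ and admissible moves along it, of which infinitely many raise a threshold. Let $K$ be the set of their indices. For $k\in K$, let $t^k$ be the threshold vector just before the move at $z_k$. The vectors $t^k$ are nondecreasing.

We claim that $z$ is escalating. For $k\in K$ with mover $p$, the position is contested, so we can choose $w_k\in S(z_k,t^k)\cap W_k$ with $u_p(w_k)>t^k_p$. Suppose that $j<k$ is in $K$, that $p$ also moves at $z_j$, and that some $w\in W_j$ has $u(w)\ge u(w_k)$. Then $u(w)\ge t^k\ge t^j$, so $w$ enters the supremum (2) at index $j$. Hence
$$t^k_p\ge u_p(w)\ge u_p(w_k)>t^k_p,$$
a contradiction. This proves the claim.

Let $t^\infty$ be the coordinatewise limit of the $t^k$. For every $j$ and every $k\in K$ with $k\ge j$, we have $t^k\in V(z_k)\subseteq V(z_j)$. By (A), $t^\infty\in V(z_j)$ for all $j$. By (B), $u(z)\ge t^\infty$.

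Thus $z\in S(z_k,t^k)$ for all $k\in K$. The sets along $z$ decrease and $K$ is infinite, so $z$ belongs to all of them. By Lemma 1, it is a PPE. □

**Proof (Corollary 1).** *Case 1.* The set $\{(y,v)\in D(h)\times Q:v\le u(y)\}$ is closed in the compact space $Z\times Q$. Its projection $V(h)$ is compact, hence closed in $Q$.

If $v\in\bigcap_kV(z_k)$, the sets $\{y\in D(z_k):u(y)\ge v\}$ are nonempty, closed and decreasing. They have a common point, which can only be $z$. This gives (B).

*Case 2.* Every real sequence has a strictly increasing or a nonincreasing subsequence. Extracting once per player, as in Dickson's lemma, every sequence of outcomes has a subsequence along which the vector $u$ is nonincreasing.

Let $v^n\to v$, with $v^n\le u(y^n)$ and $y^n\in D(h)$. The first term $y$ of such a subsequence satisfies $v\le u(y)$. This gives (A).

Given $K$ and $(w_k)$ as in Definition 4, pass to infinitely many indices with the same mover, and then to such a subsequence. We obtain $j<k$ with $u(w_j)\ge u(w_k)$. Hence no outcome is escalating, and (B) is vacuous.

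*Case 3.* We recall the standard description of achievable mean payoffs (see Chatterjee et al. 2010). For a strongly connected component $C$ containing a cycle, let $P_C$ be the convex hull of the mean reward vectors of its simple cycles.

An infinite walk eventually stays in one such component. From then on, its finite segments decompose into simple cycles and a remainder of bounded length. Its vectors of average rewards therefore have a limit point in $P_C$, and its payoff vector is at most that point.

Conversely, let $m\in P_C$ give weight $\lambda_\gamma$ to each simple cycle $\gamma$. In round $j$, traverse each $\gamma$ exactly $\lfloor j\lambda_\gamma/|\gamma|\rfloor$ times, joining the cycles by shortest paths. This round has length $j+O(1)$ and reward $jm+O(1)$, so the averages converge to $m$.

Thus $V(h)$ consists of the vectors of $Q$ lying below a point of some $P_C$ with $C$ reachable from $h$. There are finitely many $P_C$, all compact, so (A) holds.

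Any infinite set of indices along $z$ contains $j<k$ at which $z$ uses the same edge. The mover is then the same. Payoffs do not depend on finite prefixes, so $u(W_j)=u(W_k)$. Hence no outcome is escalating. □

## 8 Annex - Proofs of uniqueness and optimality

**Proof (Proposition 1).** There is only one tie-breaking. Every survivor passes through all the nodes $c_k$ of its forward induction, and these nodes determine it. □

**Proof (Theorem 2).** Let $\bar u_p=\varepsilon\lfloor u_p/\varepsilon\rfloor$, which takes finitely many values. We construct decreasing sets $J_0=Z,J_1,\dots$ and award finitely many bonuses.

Suppose that $J_n$ has at least two elements. Two distinct outcomes share finitely many nodes, so there is a deepest node $g_n$ with $J_n\subseteq D(g_n)$. Let $p$ be its mover. Choose $x_n$ maximizing $\bar u_p$ on $J_n$, and let $c$ be the offspring of $g_n$ on $x_n$. Choose $w_n$ maximizing $\bar u_p$ on the nonempty set $J_n\setminus D(c)$, and put $m_n=\bar u_p(w_n)$. Give $p$ a bonus of $\varepsilon/3$ at $w_n$. There are two cases.

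- If $\bar u_p(x_n)>m_n$, let $J_{n+1}=\{y\in J_n:\bar u_p(y)>m_n\}$.
- If $\bar u_p(x_n)=m_n$, let $J_{n+1}=\{x_n\}$, and give $p$ a bonus of $2\varepsilon/3$ at $x_n$.

In both cases, $x_n\in J_{n+1}\subseteq D(c)$. A round of the first kind reduces the number of values that $\bar u_p$ takes on the current set. A round of the second kind ends the construction. Since $N$ is finite, we reach a singleton $\{z\}$ after finitely many rounds.

Let $u'$ be $\bar u$ plus the bonuses. Only $z$ and the distinct outcomes $w_n\in J_n\setminus J_{n+1}$ can receive a bonus, each at most once. Hence $\|u'-u\|\le\varepsilon$. At round $n$, with mover $p$, we have $u'_p(w_n)=m_n+\varepsilon/3$ and
$$u'_p\ge m_n+2\varepsilon/3\ \text{ on }J_{n+1},\qquad u'_p\le m_n\ \text{ on }J_n\setminus(J_{n+1}\cup\{w_n\}).$$
So, whenever $\|u''-u'\|<\varepsilon/6$, player $p$ strictly prefers all of $J_{n+1}$ to $w_n$ under $u''$, and strictly prefers $w_n$ to the rest of $J_n$.

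Run the forward induction for any tie-breaking of $u''$, and suppose that its current set is $J_n$. Nothing is discarded before $g_n$. At $g_n$, no element of $J_{n+1}$ is preempted, and $w_n$ is preempted by $x_n$. Any other $y\in J_n$ is worse than both $x_n$ and $w_n$. These lie under different offspring, so at least one of them preempts $y$. The next set is therefore $J_{n+1}$.

It follows that $z$ is the only survivor under every tie-breaking. Finally, each $y\ne z$ lies in some $J_n\setminus J_{n+1}$, and the mover at $g_n$ strictly prefers $z$ to $y$. Thus $z$ is Pareto-optimal. □

**Proof (Theorem 3).** Write $v\gg t$ if $v_q>t_q$ for all $q$. Let $\mathbf 1=(1,\dots,1)$ and $\sup\emptyset=-\infty$. For $c\in F(h)$, $p=p_h$ and $t\in[-\infty,\infty)^N$, define
$$\varphi_c(t)=\sup\{\tilde u_p(y):y\in D(c),\ \tilde u(y)\gg t\}.$$
This is a supremum of lower semicontinuous functions of $(t,\xi)$, so it is jointly measurable.

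Define thresholds at every node as follows. At the root they all equal $-\infty$. For $c\in F(h)$ and $p=p_h$, let $t^c$ agree with $t^h$ except that
$$t^c_p=\max\Big(t^h_p,\ \sup_{d\in F(h)\setminus\{c\}}\varphi_d(t^h)\Big).$$
By induction, $t^h$ depends only on the payoffs of outcomes outside $D(h)$.

We claim that, almost surely, the following hold for all $h$ and all $c\in F(h)$:

1. $\lim_{s\downarrow0}\varphi_c(t^h-s\mathbf 1)=\varphi_c(t^h)$;
2. if $\varphi_c(t^h)$ is finite, it differs from $\varphi_d(t^h)$ for every other $d\in F(h)$.

Fix $h$, $c$ and all the random vectors except $\xi_c$. This fixes $t^h$ and each $\varphi_d(t^h)$ with $d\ne c$. Write $\xi_c=\zeta+\theta\mathbf 1$ with $\zeta$ orthogonal to $\mathbf 1$, and fix $\zeta$ too. On $D(c)$, we then have $\tilde u=\hat u+\theta\mathbf 1$ for a fixed function $\hat u$. The function
$$\psi(\theta)=\sup\{\hat u_p(y):y\in D(c),\ \hat u(y)+\theta\mathbf 1\gg t^h\}$$
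is nondecreasing, and $\varphi_c(t^h-s\mathbf 1)=\theta+\psi(\theta+s)$ for $s\ge0$.

Property 1 can fail only at the countably many discontinuities of $\psi$. The function $\theta+\psi(\theta)$ is strictly increasing where it is finite, so property 2 also fails for at most countably many $\theta$. Since $\xi_c$ has a density, Fubini's theorem shows that both failures have probability zero. There are countably many nodes, so the claim follows.

On this event, let $z$ be a PPE, with sets $I_k$ as in Lemma 1. We prove by induction that, with $h=z_k$,
$$\{y\in D(h):\tilde u(y)\gg t^h\}\subseteq I_k\subseteq\{y\in D(h):\tilde u(y)\ge t^h\}.\tag{3}$$
This holds at the root. If it holds at a decision node $h$ with mover $p$, property 1 gives
$$\sup\{\tilde u_p(y):y\in I_k\cap D(c)\}=\varphi_c(t^h)\quad\text{for all }c\in F(h).\tag{4}$$
So the supremum of $\tilde u_p$ over the alternatives is $m=\sup_{d\in F(h)\setminus\{z_{k+1}\}}\varphi_d(t^h)$. By (M1), every element of $I_{k+1}$ gives $p$ at least $m$. By (M2), every element of $I_k\cap D(z_{k+1})$ that gives $p$ more than $m$ is kept. This proves (3) at $z_{k+1}$.

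By (4) and (M1),
$$\varphi_{z_{k+1}}(t^h)\ge\tilde u_p(z)\ge m.$$
By property 2, $z_{k+1}$ is the unique maximizer of $c\mapsto\varphi_c(t^h)$ on $F(h)$. Each node of $z$ thus determines the next, and there is at most one PPE.

Finally, if every node has finitely many offspring, then $Z$ is compact in the product topology and each $D(h)$ is closed. The added series converges uniformly and is continuous on $Z$. Hence each $\tilde u_p$ is upper semicontinuous whenever $u_p$ is, and Corollary 1 gives existence. □

**Proof (Theorem 4).** Let $z$ be a PPE with sets $I_k$, and let $y\ne z$. Take $k$ with $y\in I_k\setminus I_{k+1}$, and let $p$ be the mover at $z_k$. If $y$ is an alternative, (M1) gives $u_p(z)\ge u_p(y)$. Otherwise, (M2) and (M1) give $u_p(z)\ge u_p(w)\ge u_p(y)$ for some alternative $w$. This proves weak Pareto optimality. With strict preferences, $u_p(z)>u_p(y)$, which proves Pareto optimality.

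With finitely many players and payoff vectors, put $u^*_p=u_p+\delta\sum_qu_q$. For small $\delta>0$, this preserves every strict comparison, so each tie-breaking of $u^*$ is a tie-breaking of $u$. By Corollary 1, $u^*$ has a PPE $z$, which is then a PPE of $u$. An outcome that Pareto-improved $z$ under $u$ would be strictly better for every player under $u^*$. This would contradict the first claim. □

## 9 Annex - Proof for imperfect information

**Proof (Theorem 5).** For a set $S$ of at least two outcomes, call the deepest node common to all of them the *fork* of $S$. The information set of the fork is reached, and at least two actions are taken there. One of its guarantees is therefore better than its owner's worst outcome in $S$. Thus each round deletes something as long as two outcomes remain. A round deletes nothing from a singleton.

**Sufficiency.** Consider the *veto process*, in which the player at the fork of the current set repeatedly deletes her worst outcome. At a given fork, she continues until the remaining outcomes lie under one offspring. An outcome $y$ then remains exactly when all outcomes she preferred to $y$ lie under the same offspring as $y$. This is Definition 1, so the veto process ends at the PPE of the underlying tree.

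Suppose that the form is uncrossed. We first prove:

> (∗) If an information set $L$ is reached for $S$ and separates two elements of $S$, then it belongs to the player at the fork of $S$.

Take $x,y\in S$ separated by the information set $H$ of the fork. If $L$ does not separate them, take $w\in S$ with a different action at $L$. Then $L$ separates $w$ from both $x$ and $y$, and $H$ separates $w$ from at least one of them. Either way, $H$ and $L$ separate a common pair, so they have the same owner. This proves (∗).

Now let $|S_k|\ge2$, and let $p$ move at the fork of $S_k$. A reached information set that separates nothing deletes nothing. By (∗), only $p$ deletes outcomes in this round, so
$$S_{k+1}=\{y\in S_k:y\succeq_p w\},$$
where $w$ is her best guarantee, obtained at some reached information set $L$.

Any set $S$ with $S_{k+1}\subsetneq S\subseteq S_k$ contains $w$ and an outcome worse than $w$ for $p$. Since $w$ is the worst outcome taking its action at $L$, the set $L$ separates these two outcomes. By (∗), $p$ moves at the fork of $S$. The veto process therefore passes from $S_k$ to $S_{k+1}$. Hence the PTE exists and equals the PPE of the underlying tree.

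**Necessity.** Let $x^0$ and $y^0$ be separated by information sets of two different players. Let $H$ be the information set of their fork, and call its owner player 1. Let $J$ be the first information set along $x^0$ that separates the pair and does not belong to player 1. Call its owner player 2. Both outcomes meet $J$ strictly after the fork, where they take actions $a$ and $b$ respectively, with $a\ne b$.

Fix one action at each information set other than $J$ that does not belong to player 1. Choose these actions to agree with $x^0$ before it meets $J$, and with $y^0$ before it meets $J$. The choice of $J$ makes these requirements compatible. Let $\sigma$ and $\tau$ be strategies of player 1 that agree with $x^0$ and $y^0$ respectively.

Varying player 1's strategy and the action at $J$ gives four outcomes:

| | $a$ at $J$ | $b$ at $J$ |
|---|---|---|
| $\sigma$ | $x$ | $w$ |
| $\tau$ | $w'$ | $y$ |

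The first row follows $x^0$ up to $J$, and the second follows $y^0$ up to $J$. So $H$ separates the rows, $J$ separates the columns, and the four outcomes are distinct. No information set other than $J$ separates two outcomes in the same row. Any information set other than $J$ that separates $x$ from $y$ belongs to player 1.

Let every player rank $x$ and $y$ highest, followed by $w$, then $w'$, then all other outcomes in a common order. Player 2 prefers $y$ to $x$, and everyone else prefers $x$ to $y$.

Suppose that all four outcomes remain. At any reached information set, an action taken by $x$ or $y$ is also taken by $w$ or $w'$. Thus neither $x$ nor $y$ is a guarantee, and the round keeps $x$, $y$ and $w$. If it deletes $w'$, it also deletes all lower outcomes. Since every round deletes something, we reach the set $\{x,y,w\}$.

For this set, $x$ is a guarantee only at $J$, whose owner prefers $y$ to $x$. The outcome $y$ is a guarantee only at information sets of player 1, who prefers $x$ to $y$. Hence neither $x$ nor $y$ is deleted, and the next set is $\{x,y\}$.

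Now $H$ and $J$ are both reached. Player 1 deletes $y$ at $H$, and player 2 deletes $x$ at $J$. There is no PTE.

**Perfect recall.** With perfect information, two outcomes are separated only at their fork, so the form is uncrossed.

Conversely, suppose that an information set $J$ of player $q$ contains distinct nodes $g$ and $g'$. In canonical form, neither is an ancestor of the other. The paths to them take different actions at their last common ancestor $h$. By perfect recall, $q$ does not move at $h$. Choose outcomes through $g$ and $g'$ that take different actions at $J$. They are separated by $J$ and by the information set of $h$, which have different owners. The form is therefore not uncrossed. □
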